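# The Adaptivity Gap of Budgeted Experiment Design for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal DAG only up to Markov equivalence, and interventions are needed to orient its remaining $m$ edges. In budgeted experiment design, $k$ interventions are fixed in advance so as to orient as many of these edges as possible. Existing guarantees compare such a design only with other non-adaptive designs. We determine how much is lost by not adapting. First, we give a polynomial-time randomized design with $K$ interventions that, for every DAG in the class and every $k$, comes within $O(km/K)$ edges in expectation of the best $k$ interventions chosen with knowledge of the DAG. This rate is optimal. It implies a square law: if an adaptive policy orients a fraction $\alpha$ of the edges on average, a non-adaptive design with the same budget orients a fraction $\Omega(\alpha^2)$. The square cannot be improved. Finally, for singleton interventions and the uniform prior, the largest ratio between the adaptive and non-adaptive optima on $p$ variables is $\Theta(p^{1/4})$. Two interventions attain this ratio, and no fixed number of batches lowers the exponent.

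*Keywords:* Causal Structure Learning, Intervention Design, Adaptivity Gap, Chordal Graphs.

## 1 Introduction

A causal system on $p$ variables is commonly modeled by a directed acyclic graph (DAG). Passive observation reveals the essential graph of this DAG, in which some edges remain undirected. An intervention on a variable reveals the directions of the edges at that variable, and further directions then follow by logical inference.

When interventions are too expensive for complete identification, one asks how much of the graph a given budget can reveal. Ghassami et al. (2018) and Ghassami, Salehkaleybar and Kiyavash (2019) studied this question for non-adaptive experiments, whose interventions can be run in parallel. They proved that the average number of oriented edges is submodular, so a greedy algorithm achieves $1-1/e$ of the best non-adaptive value. This does not tell the experimenter whether committing to the targets in advance was a good decision. Two questions remain:

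1. How many non-adaptive interventions are needed to match $k$ adaptive ones?
2. With equal budgets, how much less does a non-adaptive experiment learn?

We answer both up to constant factors in the worst case. Let $m$ be the number of undirected edges and $\omega$ the size of the largest undirected clique. Our contributions are as follows.

- We construct a randomized non-adaptive design from the essential graph alone. With $O(k/\epsilon)$ interventions, its expected gain on **every** DAG in the class is within $\epsilon m$ of what any $k$ interventions can achieve on that DAG. The number of interventions does not depend on $p$ or $\omega$, and its order is optimal. The guarantee extends to interventions of any size.
- We prove a square law. Under any prior, if $k$ adaptive interventions orient a fraction $\alpha$ of the edges on average, then $k$ non-adaptive ones orient a fraction at least $\alpha^2/800$. The exponent 2 is optimal for every $k\ge2$, even under the uniform prior.
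- In the model of Ghassami et al., we show that the worst-case adaptivity gap is $\Theta(p^{1/4})$ as a function of $p$ and $\Theta(\sqrt\omega)$ as a function of $\omega$. Policies with any fixed number of batches can still lose a factor $p^{1/4}/\mathrm{polylog}(p)$.

Section 2 reviews related works. Section 3 collects the graphical tools, and Section 4 states the problem. The design is presented in Section 5 and the adaptivity gap is determined in Section 6. Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

The budgeted problem has been extended to Bayesian objectives (Agrawal et al., 2019) and to interventions on several variables (Sussex et al., 2021). The counting and sampling steps used by greedy designs can now be done in polynomial time (Wienöbst et al., 2023). The approximation guarantees in this line are relative to the best single batch. Katz et al. (2019) and Chevalley et al. (2025) bound the number of edges left unresolved, but for random graph models.

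For complete identification, the role of adaptivity is better understood. Eberhardt et al. (2005) showed that it does not reduce the number of experiments needed for the worst graph. Instance-wise results use the *verification number* $\nu$, the least number of interventions that identify the true DAG when chosen with knowledge of it (Squires et al., 2020). Adaptive search needs $O(\nu\log p)$ singleton interventions (Choo et al., 2022). The closest work to ours is that of Choo and Shiragur (2023b). They show that $r\le\log p$ rounds need $O(rp^{1/r}\nu)$ interventions, and that this is tight in the worst case. For one round the overhead is thus $\Theta(p)$. We show that it falls to $\Theta(1/\epsilon)$ if an $\epsilon$ fraction of the edges may remain undirected in expectation. Shiragur et al. (2023) orient a prescribed set of edges with a polylogarithmic overhead, using an adaptive binary search inside cliques. Our design has no feedback with which to run such a search.

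Adaptivity gaps were introduced in stochastic optimization by Dean et al. (2008). For a monotone submodular function of independent outcomes, the gap under a cardinality constraint is at most $e/(e-1)$ (Asadpour and Nazerzadeh, 2016). Outcomes of interventions are correlated, and we are not aware of an earlier nontrivial bound on the gap for the number of oriented edges.

Several of our tools come from earlier work. Ghassami et al. (2018) showed that a set of targets orients exactly the edges oriented by its individual members. Choo and Shiragur (2023a) showed that the targets orienting a given edge form an interval in a rooted tree. Lemma 2 below recovers both facts and describes the upper end of the interval through a set that depends only on the skeleton. The first step of our algorithm is the threshold rule that Ghassami et al. (2019) use on trees. Convexity with respect to induced paths is studied by Farber and Jamison (1986). The counting argument in Theorem 1 is of the same kind as the sampling lemma of Gärtner and Welzl (2001).

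## 3 Preliminaries

### 3.1 Graphical Notation

For a vertex set $B$, let $\partial B$ be the set of vertices outside $B$ with a neighbor in $B$. Connectivity, cliques and induced paths refer to the skeleton. A set $H$ is *convex* if it contains every induced path between two of its vertices.

In a DAG, write $a\le b$ if there is a directed path, possibly of length zero, from $a$ to $b$. Let $\mathrm{Des}[x]=\{y:x\le y\}$. Let $\mathrm{Pa}(x)$ be the set of parents of $x$, and let $\mathrm{Pa}[x]=\mathrm{Pa}(x)\cup\{x\}$. A v-structure is an induced subgraph $a\to c\leftarrow b$. In a DAG without v-structures, every $\mathrm{Pa}[x]$ is a clique. We use the following elementary facts.

**Lemma 1.** *The following hold in a connected DAG without v-structures.*

- *(a) An induced path whose first edge points forward is a directed path. Every vertex of an induced path is an ancestor of one of its ends.*
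- *(b) Every connected set $B$ has a unique vertex $\mathrm{top}(B)$ from which each vertex of $B$ is reached by a directed induced path inside $B$.*
- *(c) The ancestors of each vertex form a chain. Thus $\le$ is the ancestor order of a rooted spanning tree, and adjacent vertices are comparable.*
- *(d) $\partial\,\mathrm{Des}[x]=\mathrm{Pa}(x)$. In particular, $a\to b$ and $a<x\le b$ imply $a\to x$.*
- *(e) If $a\le x\le b$, every directed path from $a$ to $b$ meets $\mathrm{Pa}[x]$.*
- *(f) Let $X,X'$ be disjoint connected sets with no edge between them. If a convex set $H$ meets both, then $\partial X\cap\partial X'\subseteq H$.*

### 3.2 Markov Equivalence and Interventions

Let $\Gamma$ be the graph formed by the undirected edges of the essential graph. Its components, called chain components, are chordal. The members of the equivalence class correspond exactly to the acyclic orientations of $\Gamma$ without v-structures (Andersson et al., 1997; He and Geng, 2008). We identify the class with this set of orientations and denote it by $\mathrm{MEC}$. Every chordal graph is an essential graph. Every vertex of a connected chordal graph is the root of some member of its class (He et al., 2015).

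An intervention on a set $S$ reveals the direction of each edge with exactly one end in $S$. An edge is *resolved* if its direction is the same in all members of $\mathrm{MEC}$ that agree with the revealed directions (Hauser and Bühlmann, 2012). Unless stated otherwise, interventions are singletons and an experiment is described by its target set $I$. We write $R(I,G)$ for the set of edges of $\Gamma$ resolved when the true DAG is $G$.

### 3.3 The Targets That Resolve an Edge

For an edge $e$, let $\mathrm{Com}(e)$ be the set of common neighbors of its ends. Let $Z(e)$ be the component of $\Gamma-\mathrm{Com}(e)$ containing $e$. These sets do not depend on the DAG. If $e$ is oriented as $u\to y$ in $G$, define

$$w(e)=\mathrm{top}(Z(e)),\qquad \mathrm{Int}(e)=\{z: w(e)\le z\le y\}.$$

**Lemma 2.** *Let $G\in\mathrm{MEC}$ and let $e$ be an edge of $\Gamma$.*

- *(a) There is a directed induced path $\tau(e)\subseteq Z(e)\cap\mathrm{Int}(e)$ that starts at $w(e)$ and ends with the edge $e$.*
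- *(b) Every $x\in\mathrm{Int}(e)$ satisfies $\mathrm{Pa}(x)\setminus\mathrm{Int}(e)=\mathrm{Pa}(w(e))$.*
- *(c) $e\in R(I,G)$ if and only if $I$ meets $\mathrm{Int}(e)$. For each $z\in\mathrm{Int}(e)$, the directions of at most two edges at $z$ already determine the direction of $e$.*

## 4 Problem Description

We use the model of Ghassami et al. (2019). There are no latent confounders, the essential graph is known, and interventions reveal directions without error. We assume $m\ge1$. The *gain* of an experiment is $D(I,G)=|R(I,G)|$.

Let $G$ be drawn from a prior on $\mathrm{MEC}$. We compare three values of a budget $k$:

$$\mathcal D_k=\max_{|I|\le k}\mathbb E\,D(I,G),\qquad 
\mathcal A_k=\max_{\text{policies}}\mathbb E\,D(J,G),\qquad 
\mathcal C_k=\mathbb E\max_{|J|\le k}D(J,G).$$

In $\mathcal A_k$, a policy selects at most $k$ targets, each after seeing the earlier outcomes, and $J$ is the set it selects. The value $\mathcal C_k$ belongs to a clairvoyant experimenter who knows $G$ when choosing the targets. Clearly $\mathcal D_k\le\mathcal A_k\le\mathcal C_k$.

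Under the uniform prior, $\mathcal D_k$ is the optimum of the average gain problem of Ghassami et al. The *adaptivity gap* is $\mathcal A_k/\mathcal D_k$. A policy uses *$r$ batches* if it selects its targets in $r$ groups and sees outcomes only between groups.

## 5 Experiment Design Without a Prior

We design an experiment for an arbitrary nonempty set $F$ of edges of $\Gamma$. The main case is the set of all edges.

In this section and in Appendices C–E, we add to $\Gamma$ a vertex $o$ that is a parent of every other vertex in every DAG. This makes the graph connected and creates no v-structure. For an original edge $e$ we have $o\in\mathrm{Com}(e)$, so $Z(e)$ and $\mathrm{Int}(e)$ are unchanged. The vertex $o$ is never intervened on.

### 5.1 The Algorithm

Fix any *reference* DAG $G_0\in\mathrm{MEC}$, and let $T_0$ be its tree from Lemma 1(c). A subscript $0$ refers to $G_0$. Each edge $e\in F$ is *charged* to its head $h(e)$ in $G_0$. We write $[a,b)$ for the path of $T_0$ from $a$ down to $b$, without $b$.

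**Algorithm 1.** *Input:* $\Gamma$, $F$ and a budget $K$. If $K<12$, output $\emptyset$. Otherwise let $L=12|F|/K$.

1. **Cells.** Traverse $T_0$ from the leaves upward. If more than $L$ edges are charged to the remaining subtree of the current vertex, select that vertex and discard the subtree. Let $U_0$ consist of $o$, the selected vertices, and their pairwise lowest common ancestors. The components of $T_0-U_0$ are the *cells*.

2. **Gates.** Call a vertex *marked* if it is in $U_0$ or is the top of a cell in $T_0$. For each marked $b\ne o$, let $a$ be its nearest marked proper ancestor in $T_0$, and let $X_b=\mathrm{Pa}_0(a)\setminus\mathrm{Pa}_0(b)$. The *gate* of $b$ is the last vertex of $[a,b)$ that equals $a$ or has a neighbor in $X_b$. Let $U$ consist of $U_0$ and all gates.

3. **Candidates.** An edge $e\in F$ charged to a cell with top $x$ has up to four *candidates*.
   - Its two ends are candidates.
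   - Its *upper candidate* is the $\le_0$-first vertex of $Z(e)\cap\mathrm{Pa}_0(x)$, if this set is nonempty.
   - Suppose some $c\in U_0$ has its $T_0$-parent in the cell. We call $c$ the *exit* of the cell. If $e$ is disjoint from $\mathrm{Pa}_0(c)$, let $B$ be the component of $\Gamma-\mathrm{Pa}_0(c)$ containing $e$. The *lower candidate* is any fixed vertex of $Z(e)\cap\partial B$, if this set is nonempty.

4. **Sampling.** Start with one bin for each cell with a nonzero charge, holding the edges charged to that cell. While two bins together hold at most $L$ edges, merge them. Draw one edge uniformly from each bin, independently.

*Output:* the set $I$ consisting of $U\setminus\{o\}$ and the candidates of the drawn edges.

The set $U_0$ is closed under lowest common ancestors. Hence a cell has at most one exit, since the lowest common ancestor of two exits would lie in the cell. The algorithm runs in polynomial time, and it neither counts nor samples members of $\mathrm{MEC}$.

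### 5.2 Guarantee for Every DAG

The true DAG may be very different from $G_0$. Convex sets connect the two, because convexity depends only on the skeleton. The gates are chosen to give the following property.

**Lemma 3.** *Let $H$ be convex and let $a\le_0 b$ be marked. Suppose $H$ meets $\mathrm{Des}_0[b]$ and no vertex of $H\cap U$ lies on $[a,b)$. Then $H\cap\mathrm{Pa}_0(a)\subseteq\mathrm{Pa}_0(b)$.*

Fix $G\in\mathrm{MEC}$ and a vertex $v\neq o$. Consider the edges of $F$ that are resolved by $v$ but not by $U\setminus\{o\}$. Their ends lie outside $U$, so each is charged to a cell. A set of such edges is *scattered* if they are charged to distinct cells and none is resolved by a candidate of another. The next lemma is the main step of the analysis.

**Lemma 4.** *A scattered set has at most 16 edges.*

**Theorem 1.** *The output $I$ of Algorithm 1 has at most $K$ vertices. For every $G\in\mathrm{MEC}$ and every variable $v$,*

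$$\mathbb E\,\big|\big(F\cap R(\{v\},G)\big)\setminus R(I,G)\big|\le\frac{192\,|F|}{K}.$$

Thus no additional intervention, even one chosen with knowledge of $G$, is expected to add more than $O(|F|/K)$ edges of $F$.

**Corollary 1.** *For all $K,q\ge1$, one can sample in polynomial time a non-adaptive experiment of $K$ interventions of size at most $q$ with the following property. For every $G\in\mathrm{MEC}$ and every $k\ge 1$, its expected gain is at least*

$$\mathrm{OPT}_{k,q}(G)-\frac{194\,km}{K},$$

*where $\mathrm{OPT}_{k,q}(G)$ is the largest gain of $k$ interventions of size at most $q$ on $G$.*

In particular, if $\nu$ interventions of size at most $q$ can identify $G$, then any $K\ge194\nu/\epsilon$ leaves at most $\epsilon m$ edges unresolved in expectation. The order of the error term is optimal.

**Proposition 1.** *Let $K\ge k$, and let $\Gamma$ consist of $k$ disjoint paths, each on $N\ge16K/k$ vertices. Under the uniform prior, $\mathcal C_k=m$ and $\mathcal D_K\le m-km/(16K)$.*

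**Remark 1.** Randomization is necessary in Corollary 1. On a complete graph, a fixed set of $K$ targets may come last in the causal order, and then it resolves at most $Kp$ edges. The median vertex alone resolves at least $m/2$.

## 6 The Adaptivity Gap

### 6.1 Upper Bounds

Running the design with a larger budget and keeping $k$ of its interventions at random gives the square law.

**Theorem 2.** *For every essential graph, every prior and every $k$,*

$$\frac{\mathcal D_k}{m}\ \ge\ \frac1{800}\Big(\frac{\mathcal C_k}{m}\Big)^2\ \ge\ \frac1{800}\Big(\frac{\mathcal A_k}{m}\Big)^2 .$$

*The same holds when all three values allow interventions of size at most $q$.*

So if some adaptive policy learns a constant fraction of the edges, the non-adaptive greedy design of Ghassami et al. also learns a constant fraction. The next bound covers small fractions as well.

**Theorem 3.** *There is an absolute constant $C$ such that, under the uniform prior, every essential graph and every $k$ satisfy*

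$$\mathcal A_k\le C\,\min\{\omega^{1/2},\,p^{1/4}\}\,\mathcal D_k .$$

### 6.2 Lower Bounds

Both bounds are attained by one construction. The *block* $W_d$ has two vertices $a,b$ and two further sets $X,Y$ of $d$ vertices each. Its maximal cliques are $\{a\}\cup X\cup Y$ and $Y\cup\{b\}$. We call $X\cup Y$ its *core*. If $b$ is the root of the block, more than $d^2$ directions are forced. If $a$ is the root, only $3d$ are forced.

Let $T$ be a tree on $M\ge2$ vertices, let $t\ge2$, and put $n=tM$. At each vertex of $T$ attach a *leg*, which is a chain of blocks glued at their vertices $a$ and $b$. Starting from the tree vertex, a leg consists of:

- $t$ *large* blocks $W_n$, each with $a$ on the side of $T$;
- then $5nt$ *small* blocks $W_2$, each with $b$ on the side of $T$.

The tree vertex is the vertex $a$ of the first block and belongs to its leg. The resulting graph $\Gamma(T,t)$ is connected and chordal.

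If the root lies beyond the large blocks of some leg, one intervention in that leg resolves $tn^2$ edges. The small blocks make this event likely under the uniform prior, while adding few edges. An adaptive policy can first find the leg, whereas a non-adaptive design has to guess it.

**Theorem 4.** *Let $t\ge2$ and let the prior be uniform.*

- *(a) If $T$ is a star on $t$ vertices, then $\Gamma(T,t)$ has $p=\Theta(t^4)$ and $\omega=2t^2+1$. It satisfies $\mathcal A_2\ge t^5/2$, and $\mathcal D_k\le68kt^4$ for every $k$.*
- *(b) For every $k\ge2$ there is an essential graph with $\mathcal A_k/m\ge1/(36t)$ and $\mathcal D_k/m\le102/t^2$.*

By (a) and Theorem 3, the worst-case adaptivity gap is $\Theta(p^{1/4})$ in terms of $p$ and $\Theta(\sqrt\omega)$ in terms of $\omega$. By (b), Theorem 2 is tight up to its constant. Taking $T$ to be a path shows that a few batches do not remove the loss.

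**Theorem 5.** *Fix $r\ge1$ and let the prior be uniform. There are arbitrarily large essential graphs and budgets $k=O(\log p)$ for which every policy with $r$ batches and $k$ targets in total has average gain*

$$O\big(p^{-1/4}(\log p)^{1+r/2}\big)\cdot\mathcal A_k .$$

## 7 Conclusion

We determined the cost of fixing a budgeted experiment in advance. Measured as a share of all undirected edges, the cost is small: $O(k/\epsilon)$ non-adaptive interventions come within $\epsilon$ of any $k$ interventions, on every DAG. Measured as a ratio at equal budgets, it can be of order $p^{1/4}$ and no more. The square law shows that a large ratio occurs only when the adaptive policy itself learns a small part of the graph.

The constants have not been optimized. The gap for the worst-case gain of deterministic designs, the effect of finite samples, and systems with latent confounders are left for future work.

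# Appendices

## A Proof of Lemma 1

(a) Two consecutive edges of an induced path cannot both point to their common vertex. This gives the first statement. It also shows that each interior vertex has a path edge leaving it, and the path is directed from there to an end.

(b) Choose a vertex of $B$ with no parent in $B$, and apply (a) to shortest paths from it inside $B$. Uniqueness follows from acyclicity.

(c) The parents of a non-root vertex $x$ form a clique, so one of them is last. Every proper ancestor of $x$ is an ancestor of this parent. Induction along a topological order shows that the ancestors of $x$ form a chain. The tree joins each vertex to its last parent.

(d) Clearly $\mathrm{Pa}(x)\subseteq\partial\,\mathrm{Des}[x]$. Let $a\notin\mathrm{Des}[x]$ be adjacent to some $b\ge x$. Then $a\to b$, and $a<x$ by (c). If $b\ne x$, let $b'$ precede $b$ on a directed path from $x$. Both $a$ and $b'$ are parents of $b$, so they are adjacent, and $a\to b'$. Repeating gives $a\to x$.

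(e) The path either starts at $x$ or enters $\mathrm{Des}[x]$ from outside. In the second case apply (d).

(f) Let $s\in\partial X\cap\partial X'$. Take a shortest path in $X\cup\{s\}$ from a vertex of $H\cap X$ to $s$, and a shortest path in $X'\cup\{s\}$ from $s$ to a vertex of $H\cap X'$. Their concatenation is induced, so $s\in H$. ∎

## B Proof of Lemma 2

Write $e$ as $u\to y$, and put $w=w(e)$, $Y=\mathrm{Int}(e)$ and $P=\mathrm{Pa}(w)$.

(a) Take a directed induced path from $w$ to $u$ in $Z(e)$ and append $y$. Suppose a vertex $a<u$ of this path is adjacent to $y$. By Lemma 1(d) it is also adjacent to $u$. Then $a\in\mathrm{Com}(e)$, contrary to $a\in Z(e)$. So the extended path is induced.

(b) The vertices of $P$ are adjacent to $w$ and lie outside $Z(e)$, so they lie in $\mathrm{Com}(e)$. They are therefore parents of $y$, and by Lemma 1(d) they are parents of every $x\in Y$. Conversely, a parent of $x\in Y$ outside $Y$ is a proper ancestor of $w$, so it lies in $P$ by Lemma 1(d).

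(c) Let $z\in Y$. If $z=y$, then $e$ is itself an edge at $z$. If $z$ is another vertex of $\tau(e)$, the next edge of $\tau(e)$ determines $e$ by Lemma 1(a).

Otherwise some edge $a\to b$ of $\tau(e)$ has $a<z<b$, and so $a\to z$. Let $z\to z'$ be the first edge of a directed induced path from $z$ to $b$. In any member of $\mathrm{MEC}$ containing $a\to z$ and $z\to z'$, this whole path is directed. Acyclicity then forces $a\to b$, and Lemma 1(a) forces the rest of $\tau(e)$.

Now suppose $I\cap Y=\emptyset$. The graph induced on $Y$ is connected and chordal. Replace its orientation by an acyclic one without v-structures and with root $y$. The result is acyclic: list the proper ancestors of $w$, then $Y$, then the remaining vertices. Parent sets outside $Y$ are unchanged. By (b), each new parent set in $Y$ is the union of $P$ and a clique in $Y$, and this union is a clique. We obtain a member of $\mathrm{MEC}$ that reverses $e$ and agrees with $G$ on all edges at $I$. ∎

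## C Proof of Lemma 3

By induction along the marked vertices between $a$ and $b$, we may assume that $a$ is the nearest marked proper ancestor of $b$. Suppose $H$ meets the clique $X_b$.

Let $g$ be the gate of $b$, and let $g'$ be the child of $g$ on the tree path to $b$. No vertex of $X_b$ is adjacent to $g'$. This follows from the definition of $X_b$ if $g'=b$, and from the choice of $g$ otherwise. By Lemma 1(d), no edge joins the disjoint connected sets $X_b$ and $\mathrm{Des}_0[g']$.

Both sets meet $H$, and $g$ has a neighbor in each. Lemma 1(f) gives $g\in H$. But $g$ is a vertex of $U$ on $[a,b)$, a contradiction. ∎

## D Proof of Lemma 4

Symbols without a subscript $0$ refer to the true DAG $G$. Edges $e,e'$ of the scattered set are written $u\to y$ and $u'\to y'$. By Lemma 2, each satisfies $w(e)\le v\le y$. Hence $u$ is comparable with $v$, and by Lemma 1(e),

$$\tau(e)\text{ meets }\mathrm{Pa}[v].\tag{1}$$

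If two edges have $u'\le u\le v$, then the candidate $u$ of $e$ lies in $\mathrm{Int}(e')$, which is excluded. So at most one edge has $u\le v$. Let $E$ be the set of the other edges, for which $v<u<y$. It suffices to prove $|E|\le15$, and we may assume $E\ne\emptyset$.

Suppose an end of $e\in E$ is equal or adjacent to an end of another $e'\in E$. These ends are comparable, so by symmetry we may assume $v<u\le y'$. Again $u\in\mathrm{Int}(e')$. Therefore

$$\text{every clique meets at most one edge of }E.\tag{2}$$

**Claim A.** *Let $Q$ be a clique and let $E'\subseteq E$ consist of edges disjoint from $Q$. Let $B(e)$ be the component of $\Gamma-Q$ containing $e$. Suppose every $e\in E'$ with $B(e)\cap\mathrm{Pa}[v]=\emptyset$ has a candidate $z\in Z(e)\cap\partial B(e)$. Then, apart from at most two edges, $E'$ lies in at most two components of $\Gamma-Q$.*

*Proof.* At most one component meets the clique $\mathrm{Pa}[v]$. Consider an edge $e\in E'$ in any other component. The set $B(e)$ is connected, meets $\mathrm{Des}[v]$, and avoids $\partial\,\mathrm{Des}[v]$. So $B(e)\subseteq\mathrm{Des}[v]$, and $z$ is comparable with $v$. Also $z\in Q$, and $w(e)\le z$ because $z\in Z(e)$. We sort these edges into three types, writing $z'$ for the corresponding candidate of $e'$.

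*Type 1: $z\le v$.* For two such edges we may assume $z'\le z$. Then $w(e')\le z'\le z\le v\le y'$, so $z$ resolves $e'$. Hence at most one edge has this type.

*Type 2: $v<z\le y$.* For two such edges, $z$ and $z'$ lie in $Q$, so we may assume $z\le z'$. Then $v<z\le y'$, so $z$ resolves $e'$. Hence at most one edge has this type.

*Type 3: $v<z$ and $z\not\le y$.* The vertex $t=\mathrm{top}(B(e)\cup\{z\})$ is an ancestor of $y$, so $t\in B(e)$. Suppose two such edges lie in different components. Since $z$ and $z'$ are comparable, $t,t',z,z'$ lie on one chain. We may assume $t<t'$.

If $t'<z$, a directed path from $t$ to $z$ in $B(e)\cup\{z\}$ meets $\mathrm{Pa}[t']$ by Lemma 1(e). It must do so in $B(e)$. This is impossible because $\mathrm{Pa}[t']\subseteq B(e')\cup Q$. Thus $v<z<t'\le y'$, and $z$ resolves $e'$. Hence all edges of type 3 lie in one component. ∎

We next enclose $E$ in a convex set. The vertices $w(e)$, $e\in E$, are ancestors of $v$. Let $w^*=w(e^*)$ be the first of them, and put

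$$Y=\bigcup_{e\in E}\mathrm{Int}(e),\qquad P=\mathrm{Pa}(w^*),\qquad H=Y\cup P.$$

Each $w(e)$ lies in $\mathrm{Int}(e^*)$. Applying Lemma 2(b) to $e^*$ and then to $e$ shows that every vertex of $P$ is adjacent to every vertex of $Y$.

The set $H$ is convex. Indeed, $A=Y\cup\{x:x<w^*\}$ is closed under taking ancestors, so it is convex by Lemma 1(a). By Lemma 1(d), vertices of $A\setminus H$ have no neighbor in $Y$. On an induced path between vertices of $H$, a maximal run in $A\setminus H$ would therefore lie between two vertices of the clique $P$. This would give a chord.

Since $U$ resolves no edge of $E$, we have $H\cap U\subseteq P$. The clique $P\cap U$ contains $o$. Let $\pi$ be its $\le_0$-last vertex. Call $\mathrm{Des}_0[x]$ a *branch* if $x$ is a child of $\pi$ in $T_0$. Then

$$\text{no branch contains a vertex of }H\cap U.\tag{3}$$

**Claim B.** *A branch contains at most six edges of $E$.*

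*Proof.* Let $e_1,\dots,e_\ell$ be the edges of $E$ in a branch $B$. Put $h_j=h(e_j)\in H$, and let $x_j$ be the top of the cell of $h_j$. The vertices $x_j$ are distinct.

Suppose $x_i$ and $x_j$ are incomparable in $T_0$. Their lowest common ancestor $c$ is also that of their tree parents, so $c\in U_0$. It is also the lowest common ancestor of $h_i$ and $h_j$, so $c\in B$. Lemma 1(f), applied to the two subtrees below $c$ containing $h_i$ and $h_j$, gives $c\in H$. This contradicts (3). We may therefore assume $x_1<_0\dots<_0x_\ell$.

For $j<\ell$, the tree path from $x_j$ to $x_\ell$ leaves the cell of $x_j$ through its exit $c_j$. The set $\mathrm{Des}_0[c_j]$ contains $h_{j+1},\dots,h_\ell$ and does not contain $h_j$. The subtrees $\mathrm{Des}_0[c_j]$ and $B$ both contain $h_\ell$, and only $B$ contains $h_j$. Hence $c_j\in B$. Put $Q=\mathrm{Pa}_0(x_\ell)$. By (3) and Lemma 3,

$$H\cap\mathrm{Pa}_0(c_j)\subseteq Q.\tag{4}$$

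Set aside $e_\ell$ and any edge meeting $Q$. By (2), these are at most two edges. Let $e_j$ be a remaining edge. Its ends lie in $H\setminus Q$, so by (4) it is disjoint from $\mathrm{Pa}_0(c_j)$. Let $B_j$ be its component in $\Gamma-\mathrm{Pa}_0(c_j)$.

The set $\mathrm{Des}_0[c_j]$ is a different component of this graph, and its boundary is all of $\mathrm{Pa}_0(c_j)$. Both components meet $H$. Lemma 1(f) gives $\partial B_j\subseteq H$, and then (4) gives $\partial B_j\subseteq Q$. Also $Q\subseteq\mathrm{Des}_0[c_j]\cup\mathrm{Pa}_0(c_j)$ is disjoint from $B_j$. So $B_j$ is a component of $\Gamma-Q$. These components are distinct, because $B_j$ contains no $h_i$ with $i>j$.

If $B_j$ avoids $\mathrm{Pa}[v]$, then by (1) the path $\tau(e_j)\subseteq Z(e_j)$ meets $\partial B_j$. So the lower candidate of $e_j$ exists and lies in $Z(e_j)\cap\partial B_j$. Claim A now shows that at most four edges remain. ∎

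To finish, put $Q=\mathrm{Pa}_0[\pi]$. The branches are components of $\Gamma-Q$. Every end of an edge of $E$ is adjacent to $\pi$, so it lies in $Q$ or in a branch. By (2), all but at most one edge of $E$ lie inside branches.

*Case 1: $\pi\notin U_0$.* Since $U_0$ is closed under lowest common ancestors, at most one branch meets $U_0$. The other branches lie in the cell of $\pi$, so together they contain at most one edge of $E$. By Claim B, $|E|\le1+1+6$.

*Case 2: $\pi\in U_0$.* Let $e\in E$ lie in a branch $B=\mathrm{Des}_0[x]$ that avoids $\mathrm{Pa}[v]$. By (1), $\tau(e)$ contains a vertex $s\in\partial B=\mathrm{Pa}_0(x)$, and $s\in Z(e)\cap H$. Let $x'$ be the top of the cell of $h(e)$. Both $x$ and $x'$ are marked, and $x\le_0x'\le_0h(e)$. By (3) and Lemma 3, $s\in\mathrm{Pa}_0(x')$.

The upper candidate $z$ of $e$ therefore exists and satisfies $z\le_0s<_0x$. It lies outside $B$ and is adjacent to $x'\in B$, so $z\in Z(e)\cap\partial B$. Claims A and B give $|E|\le1+2+2\cdot6=15$. ∎

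## E Proof of Theorem 1

The bound is trivial for $K<12$, so let $K\ge12$.

*Size.* Step 1 selects at most $|F|/L=K/12$ vertices. Adding lowest common ancestors at most doubles this number. The gate of a cell top is its tree parent, which is already in $U_0$. So gates at most double the number again, and $|U\setminus\{o\}|\le K/3$.

Every cell, and hence every bin, holds at most $L$ edges. Any two final bins together hold more than $L$ edges, so there are at most $\max\{1,2|F|/L\}=K/6$ bins. Thus $|I|\le K/3+4K/6=K$.

*Error.* Let $F'$ be the set of edges of $F$ resolved by $v$ but not by $U\setminus\{o\}$. Call $e\in F'$ *exposed* if it is not resolved by a candidate of any edge drawn from another bin. Every edge counted in the theorem is exposed.

The event that $e$ is exposed is independent of the draw from its own bin, and $e$ is drawn with probability at least $1/L$. The edges that are both drawn and exposed form a scattered set. By Lemma 4,

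$$\frac1L\sum_{e\in F'}\Pr(e\text{ is exposed})\le\mathbb E\,\big|\{e\in F':e\text{ is drawn and exposed}\}\big|\le16 .$$

The expected number of exposed edges is therefore at most $16L=192|F|/K$. ∎

## F Proof of Corollary 1

Run Algorithm 1 on all edges with budget $Kq$. Place the vertices of $I$ uniformly at random in the slots of $K$ groups of $q$ slots each. Each group is one intervention.

Let $J$ be the union of the targets of an optimal experiment for $\mathrm{OPT}_{k,q}(G)$, so $|J|\le kq$. This experiment reveals only edges at $J$, so its gain is at most $|R(J,G)|$. By Lemma 2(c) and Theorem 1,

$$\mathbb E\,|R(J,G)\setminus R(I,G)|\le kq\cdot\frac{192m}{Kq}=\frac{192km}{K}.$$

Fix $I$ and $e\in R(I,G)$. By Lemma 2(c), $e$ is determined by at most two edges at some $z\in I$. The group of $z$ reveals them unless it also contains one of their other ends. A given vertex shares the group of $z$ with probability at most $1/K$. So grouping loses at most $2m/K$ further edges in expectation.

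This proves the bound even if we count only edges that are resolved by a single group on its own. ∎

## G Proof of Proposition 1

Intervening on the $k$ roots resolves every edge. Deleting at most $K$ targets leaves at most $2K$ subpaths, with at least $kN/2$ vertices in total. A subpath $S$ contains the root of its path with probability $|S|/N$, and then its $|S|-1$ edges are unresolved. By the Cauchy–Schwarz inequality, the expected number of unresolved edges is at least

$$\sum_S\frac{|S|(|S|-1)}{N}\ge\frac{k^2N}{8K}-k\ge\frac{k^2N}{16K}\ge\frac{km}{16K}.\qquad∎$$

## H Proof of Theorem 2

Write $\mathcal C_k=\alpha m$ and let $K=\lceil388k/\alpha\rceil$, so that $k\le K\le389k/\alpha$. Average the last statement of Appendix F over the prior. In expectation, at least $\alpha m/2$ edges are resolved by a single one of the $K$ interventions on its own.

Keep $k$ of these interventions, chosen uniformly at random. Each such edge stays resolved with probability at least $k/K\ge\alpha/389$. The resulting experiment is independent of $G$ and has expected gain at least $\alpha^2m/778$. Some fixed realization of it does at least as well. ∎

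## I Proof of Theorem 3

We use the following lemma.

**Lemma 5.** *Let $\Gamma$ be connected, with $p\ge2$ vertices and clique number $\omega$. Under any prior, $\mathcal D_1\ge\max\{p,\omega^2\}/1536$.*

*Proof.* Choose $z$ uniformly from a largest clique. It resolves an edge $u\to y$ of this clique whenever $u\le z\le y$. Two positions in a linear order of length $\omega$ are on average $(\omega+1)/3$ apart. So the expected gain is at least $\binom\omega2/3\ge\omega^2/12$.

For the other bound, attach a new leaf $y'$ to each vertex $y$, and extend $G$ by the edges $y\to y'$. Let $F$ be the set of these $p$ edges. By Lemma 2, $y\to y'$ is resolved exactly by the ancestors of $y'$. In particular, the root resolves all of $F$. By Theorem 1 with $K=384$, a random set $I$ independent of $G$ resolves at least $p/2$ edges of $F$ in expectation.

Replace each new leaf in $I$ by its neighbor. Then $\mathbb E\sum_{z\in I}|\mathrm{Des}[z]|\ge p/2$, with descendants taken in the original $G$. So some fixed $z$ has $\mathbb E|\mathrm{Des}[z]|\ge p/768$.

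For each proper descendant of $z$, the last edge of a directed induced path from $z$ to it is resolved by $z$. Also, $z$ resolves at least one edge. Hence $D(\{z\},G)\ge|\mathrm{Des}[z]|/2$. ∎

Let the nontrivial chain component $\Gamma_i$ have $p_i$ vertices, $m_i$ edges and clique number $\omega_i$. Let $G_i$ be its orientation, and let $f_i(\ell)$ be its non-adaptive optimum for budget $\ell$. The $G_i$ are independent, and gains add over components. Put $\lambda=\lceil\min\{\omega^{1/2},p^{1/4}\}\rceil$.

Parent sets are cliques, so $m_i\le p_i\omega_i$. By Lemma 5,

$$m_i\le1536\min\{\omega_i,\ p_i/\omega_i\}\,f_i(1)\le1536\,\lambda^2f_i(1).\tag{5}$$

Fix an adaptive policy, and let $J_i$ be its set of targets in $\Gamma_i$. Put

$$k_i=\mathbb E|J_i|,\qquad \theta_i=\min\{1,k_i\},\qquad\ell_i=\max\{1,\lfloor k_i\rfloor\}.$$

Then $\sum_ik_i\le k$ and $k_i\le2\theta_i\ell_i$. Before its first intervention in $\Gamma_i$, the policy sees only other components. So the event $J_i\ne\emptyset$ is independent of $G_i$, and its probability is at most $\theta_i$.

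Let $I_i$ be an independent output of Algorithm 1 on all edges of $\Gamma_i$, with budget $\lambda\ell_i$. By Lemma 2(c),

$$D(J_i,G_i)\le\mathbf 1[J_i\ne\emptyset]\,D(I_i,G_i)+\sum_{v\in J_i}\big|R(\{v\},G_i)\setminus R(I_i,G_i)\big|.$$

Splitting $I_i$ into $\lambda$ parts of size at most $\ell_i$ shows that $\mathbb E\,D(I_i,G_i)\le\lambda f_i(\ell_i)$. To the sum we apply Theorem 1, conditionally on $G$ and $J_i$. Together with (5), this gives

$$\mathbb E\,D(J_i,G_i)\le\theta_i\lambda f_i(\ell_i)+\frac{192\,k_im_i}{\lambda\ell_i}\le\theta_i\lambda f_i(\ell_i)+\frac{384\,\theta_im_i}{\lambda}=O(\lambda)\,\theta_if_i(\ell_i).$$

It remains to show that $\sum_i\theta_if_i(\ell_i)\le\mathcal D_k$. Give $\ell_i$ targets to each component with $k_i\ge1$. The unused budget $k'$ is an integer, and it is at least the sum of the weights $\theta_i<1$ of the other components. Give one target to each of the $k'$ such components with the largest $f_i(1)$, or to all of them if there are fewer. These targets gain at least $\sum_{i:k_i<1}\theta_if_i(1)$. ∎

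## J Proof of Theorem 4

We first analyze $\Gamma(T,t)$ for a general tree $T$.

*Size.* There are $n$ large blocks and $5n^2$ small blocks, so $p=\Theta(n^2)$ and $\omega=2n+1$. Each large block has $2n^2+2n$ edges, of which $3n$ are outside its core. Each small block has 12 edges. Since $n\ge4$, we get $2n^3\le m\le18n^3$. At most $64n^2$ edges lie outside the cores of large blocks.

*Location of the root.* Regard the edges of $T$ as blocks too. By Lemma 1(b), in a DAG with root $\rho$ the top of each block is its vertex nearest to $\rho$. Conversely, any acyclic orientations of the blocks with these tops and without v-structures combine to a member of $\mathrm{MEC}$, since each vertex then has parents in at most one block.

If $W_d$ has top $a$, then $a$ points to the core, $Y$ points to $b$, and the core is ordered freely. This gives $(2d)!$ orientations. If it has top $b$, then $b$ points to $Y$ and $Y$ points to $X\cup\{a\}$. This gives $d!\,(d+1)!$ orientations. The ratio of the two counts is the $d$-th Catalan number. It lies between $1$ and $4^d$, and it equals $2$ for $d=2$.

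Let the *weight* of a vertex be the number of DAGs rooted at it, divided by the number rooted at a vertex of $T$. The far end of a leg has weight at least $2^{5nt}/4^{nt}=2^{3nt}$. A vertex of a large block has weight at most $(2n+2)!/(2n)!\le(2n+2)^2$. So the large blocks of one leg have total weight at most $t(2n+2)^3\le2^{3nt}$.

Hence the root lies outside all large blocks with probability at least $1/2$. By symmetry of the weights, the leg containing the root is uniformly distributed.

*Gain when the leg is known.* Intervene on the vertex $b$ of the last large block in the leg of the root. If the root lies outside the large blocks, all $t$ large blocks of this leg have top $b$. Each of their edges from $Y$ to $X$ then ends a directed induced path from the target, so it is resolved. Thus

$$\text{one intervention has average gain at least }tn^2/2\text{ once the leg of the root is known.}\tag{6}$$

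*Gain of an arbitrary target set.* Outside the leg of the root, each large block has top $a$. Its core can be reordered without changing any other edge. So no edge inside this core is resolved unless the core contains a target.

Similarly, the leg of the root can be reoriented with any of its vertices as the root, without changing any other edge. So none of its edges is resolved unless it contains a target. Each large core has at most $2n^2$ edges. Hence for $|J|\le k$,

$$D(J,G)\le(64+2k)\,n^2+2tn^2\cdot\mathbf 1[J\text{ meets the leg of the root}].\tag{7}$$

(a) Now let $T$ be a star with $M=t$, so $n=t^2$. An intervention on its center identifies the leg of the root. By (6), $\mathcal A_2\ge tn^2/2=t^5/2$. A fixed set of $k$ targets meets that leg with probability at most $k/t$. By (7), $\mathcal D_k\le(64+4k)n^2\le68kt^4$.

(b) Take $\lfloor k/2\rfloor\ge k/3$ disjoint copies of this graph. Two adaptive interventions per copy give

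$$\frac{\mathcal A_k}{m}\ge\frac{tn^2/2}{18n^3}=\frac1{36t}.$$

Each fixed target has average gain at most $68n^2$. By Lemma 2(c),

$$\frac{\mathcal D_k}{m}\le\frac{68kn^2}{(k/3)\cdot2n^3}=\frac{102}{t^2}.\qquad∎$$

## K Proof of Theorem 5

Let $k$ be the least positive integer with $2^{k-1}\ge t(k+1)^r$. For fixed $r$ we have $k=O(\log t)$. Let $T$ be a path on $M=t(k+1)^r$ vertices, and let $j^*$ be the vertex of $T$ whose leg contains the root of $\Gamma(T,t)$.

An intervention on $j\in T$ reveals whether $j^*$ is equal to $j$, to its left, or to its right. Binary search finds $j^*$ with at most $k-1$ interventions. By (6), $\mathcal A_k\ge tn^2/2$.

Now consider a policy with $r$ batches, which we may take to be deterministic. The uniform prior can be generated as follows. For each $j\in T$, independently choose a uniform orientation of its leg with root $j$. Then choose $j^*$ uniformly, replace the orientation of its leg by a uniform member of that leg's own class, and orient $T$ away from $j^*$.

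Condition on the orientations chosen in the first step. As long as no target lies in the leg of $j^*$, the outcome of a batch depends only on the position of $j^*$ relative to the at most $k$ legs that the batch touches. So each such batch has at most $k+1$ possible outcomes.

Before batch $i$ there are therefore at most $(k+1)^{i-1}$ histories in which the leg of the root is untouched. After each of them, the next batch touches at most $k$ legs. The probability of ever touching the leg of the root is at most

$$\frac1M\sum_{i=1}^rk(k+1)^{i-1}\le\frac{(k+1)^r}{M}=\frac1t .$$

By (7), the average gain of the policy is at most $(66+2k)n^2=O(k/t)\,\mathcal A_k$. Finally, $p=\Theta(n^2)=\Theta(t^4(k+1)^{2r})$, so $k/t=O(p^{-1/4}(\log p)^{1+r/2})$. ∎
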